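# A maximum principle proof that a UGS Lyapunov–Krasovskii functional with pointwise dissipation ensures ISS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a time-delay system whose vector field is continuous, and Lipschitz in the state on bounded sets. Mironchenko, Wirth, Chaillet and Brivadis proved that it is input-to-state stable (ISS) if a single Lyapunov–Krasovskii functional $V$ dissipates pointwise and does not increase while it dominates the input. Their estimate is expressed through $V$ itself. This note gives a short proof of that theorem in full generality. The proof examines the first maximizer of one scalar function, a weighted sum of time, the solution norm and $V$. It needs no superposition theorem, no rescaling of $V$ and no counting of dissipation intervals, and it produces an explicit $\mathcal{KL}$ bound.

*Keywords:* input-to-state stability, time-delay systems, Lyapunov–Krasovskii functionals, Razumikhin method.

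## 1. Introduction

Input-to-state stability (ISS) [15] bounds the state of a system by a decaying transient plus a function of the input magnitude. For time-delay systems, it is commonly verified with a Lyapunov–Krasovskii functional (LKF); see the survey [2].

Without inputs, Krasovskii's theorem [9, 5] only asks the LKF to decrease at a rate determined by the current value of the solution. Such *pointwise* dissipation was conjectured in [4] to imply ISS as well. De Iuliis and Pepe [16] have presented a counterexample. Positive results are available under growth restrictions [4, 3, 11], or when the dissipation holds as soon as the LKF dominates the input [6].

Mironchenko, Wirth, Chaillet and Brivadis [12, Theorem 2.18] weakened the last requirement. They showed that an LKF $V$ with pointwise dissipation ensures ISS if it is merely nonincreasing while it dominates the input. This is the LKF condition for uniform global stability (UGS). They also obtained a stronger conclusion, called $V$-ISS. Their proof adapts Krasovskii's count of dissipation intervals to get a uniform limit property, and then applies a superposition theorem.

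This note proves the same theorem by a different argument. Along a solution, consider

$$
\Phi(s)=s+A|x(s)|+BV(x_s).
$$

As long as $V$ stays above a level that dominates the input, suitable weights $A,B$ force $\Phi$ to attain its maximum before two delay periods have elapsed. Since $\Phi(s)\ge s$, this limits the time that $V$ can spend above that level. One integral turns the time bound into a $\mathcal{KL}$ estimate. Beyond elementary analysis, only existence, uniqueness and continuation of solutions are used without proof.

Section 2 gives the setting and the theorem. Section 3 compares the argument with earlier work. Section 4 contains two elementary lemmas, and Section 5 the proof. Section 6 draws two further conclusions from that proof.

*Notation.* Write $\mathbb R_+=[0,\infty)$, and let $|\cdot|$ be the Euclidean norm. For a fixed $\theta>0$, the space $\mathcal X^n=C([-\theta,0],\mathbb R^n)$ carries the maximum norm $\|\cdot\|$. The set $\mathcal U^m$ consists of the measurable, locally essentially bounded maps $u:\mathbb R_+\to\mathbb R^m$, and $\|u\|\in[0,\infty]$ is the essential supremum of $|u|$.

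A continuous function $\mathbb R_+\to\mathbb R_+$ is in $\mathcal P$ if it vanishes exactly at $0$, in $\mathcal K$ if it is also strictly increasing, and in $\mathcal K_\infty$ if it is moreover unbounded. A continuous $\beta:\mathbb R_+^2\to\mathbb R_+$ is in $\mathcal{KL}$ if $\beta(\cdot,t)\in\mathcal K$ for each $t$ and $\beta(r,\cdot)$ decreases strictly to $0$ for each $r>0$. Finally, $D^+g(s)=\limsup_{h\to0^+}(g(s+h)-g(s))/h$.

## 2. Preliminaries and main result

### 2.1. Time-delay systems

The system under study is

$$
\dot x(t)=f(x_t,u(t)), \tag{1}
$$

where $u\in\mathcal U^m$ and $x_t\in\mathcal X^n$ is given by $x_t(s)=x(t+s)$.

**Assumption 1.** The map $f:\mathcal X^n\times\mathbb R^m\to\mathbb R^n$ is continuous. On each bounded subset of $\mathcal X^n\times\mathbb R^m$, it is Lipschitz in its first argument, uniformly in the second.

Under this assumption, each $x_0\in\mathcal X^n$ and $u\in\mathcal U^m$ determine a unique maximal solution $x$. It is locally absolutely continuous for $t\ge0$ and satisfies (1) almost everywhere. If it is bounded, it exists for all $t\geq 0$. See [5, Chapter 2] and [2, Theorem 2]. The further assumption $f(0,0)=0$ made in [12] is not used below.

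### 2.2. Definitions

The following notions are those of [12]. For a functional $V$, write $\dot V_u(\phi)$ for the derivative $D^+$ at $t=0$ of $t\mapsto V(x_t)$, where $x$ solves (1) with $x_0=\phi$ and input $u$.

**Definition 2.1 (LKFs).** A continuous $V:\mathcal X^n\to\mathbb R_+$ is an *LKF candidate* if, for some $\psi_1,\psi_2\in\mathcal K_\infty$,

$$
\psi_1(|\phi(0)|)\le V(\phi)\le\psi_2(\|\phi\|)\qquad\forall\phi\in\mathcal X^n. \tag{2}
$$

With each condition below required for all $\phi\in\mathcal X^n$ and $u\in\mathcal U^m$, such a $V$ is called:

(i) an *ISS LKF in pointwise implication form* if, for some $\alpha\in\mathcal P$ and $\chi\in\mathcal K_\infty$,

$$
|\phi(0)|\ge\chi(\|u\|)\quad\Rightarrow\quad\dot V_u(\phi)\le-\alpha(|\phi(0)|); \tag{3}
$$

(ii) an *ISS LKF in pointwise dissipative form* if, for some $\alpha,\chi\in\mathcal K_\infty$,

$$
\dot V_u(\phi)\le-\alpha(|\phi(0)|)+\chi(\|u\|); \tag{4}
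$$

(iii) a *UGS LKF* if, for some $\chi\in\mathcal K_\infty$,

$$
V(\phi)\ge\chi(\|u\|)\quad\Rightarrow\quad\dot V_u(\phi)\le0. \tag{5}
$$

**Definition 2.2 ($V$-ISS, ISS).** System (1) is *$V$-ISS* if its solutions exist for all $t\ge0$ and there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K_\infty$ such that every solution satisfies

$$
V(x_t)\le\beta(V(x_0),t)+\gamma(\|u\|)\qquad\forall t\ge0.
$$

It is *ISS* if this holds with $\|\cdot\|$ in place of $V$. For $\|u\|=\infty$, the inequality imposes nothing.

### 2.3. Main result

**Theorem 2.3 (ISS with pointwise dissipation, [12, Theorem 2.18]).** *Let Assumption 1 hold. Suppose that $V$ is a UGS LKF for (1), and also an ISS LKF in pointwise implication form or in pointwise dissipative form. Then (1) is $V$-ISS and ISS.*

The functional $V$ need not be Lipschitz or coercive, and the rate in (3) need not be monotone. The proof is given in Section 5.

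## 3. Discussion

### 3.1. Comparison with the superposition proof

The proof in [12] is the only earlier complete proof of Theorem 2.3 that I know. Both proofs reduce (4) to (3), bound the speed of the solution after one delay period, and deduce ISS from $V$-ISS through (2). They differ as follows.

| Task | In [12] | Here |
|---|---|---|
| Handle $\alpha\in\mathcal P$ | Rescale $V$ using a factorization lemma, smoothing and a Dini chain rule, then undo the scaling (Propositions 2.10 and 2.5) | Take the minimum of $\alpha$ on a compact interval |
| Bound the speed | Derive $V$-UGS, then $\mathcal K_\infty$ bounds on the state, on $f$ and on $\dot x$ (Propositions 2.17, 4.3, 4.4 and Lemma 4.5) | Bound $f$ on one ball |
| Show that $V$ becomes small | Select a sequence of times, build disjoint intervals of controlled length, integrate the Dini derivative and count the intervals (Section 5) | Examine one maximizer of $\Phi$ |
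| Obtain $\beta$ | Apply a superposition theorem (Theorem 4.2), which rests on a $\mathcal{KL}$ majorization result | Use formula (6) |

The third row is the main change. No interval of prescribed length is needed, because the dissipation inequality is applied only in an arbitrarily small neighborhood of one point. The argument therefore also works under a weaker hypothesis (Proposition 6.1).

### 3.2. Relations to existing results

Several ingredients are classical. Working at an extremal time, where the present value controls the recent past, is Razumikhin's idea; see [5, Chapter 5] and [13]. Adding a term linear in time is a usual device in proofs of maximum principles.

Burton [1] paired a nonincreasing functional with an auxiliary function whose derivative is bounded above, which is the role of $|x|$ here. Karafyllis and Chaillet [7] use one-sided derivative bounds in a related way. In [3, 11], an LKF with pointwise dissipation is supplemented by a weighted maximum over the delay interval, under growth restrictions.

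Passing from convergence times to $\mathcal{KL}$ bounds is also standard [10]. Formula (6) does this through the layer-cake representation. I am not aware of an earlier use of $\Phi$ to prove Theorem 2.3.

## 4. Two elementary lemmas

The first lemma is classical (see, e.g., [14]).

**Lemma 4.1 (Monotonicity).** *If $g$ is continuous on $[c,d]$ and $D^+g\le0$ on $[c,d)$, then $g(d)\le g(c)$.*

**Proof.** Given $\eta>0$, let $s$ be the largest point of $[c,d]$ with $g(s)\le g(c)+\eta(s-c)$. If $s<d$, then $g(s+h)-g(s)>\eta h$ for all small $h>0$, contradicting $D^+g(s)\le0$. So $s=d$. Let $\eta\to0$. $\square$

**Lemma 4.2 (An explicit $\mathcal{KL}$ function).** *Let $T(r,\varepsilon)$ be positive and continuous on $\{0<\varepsilon\le r\}$, nondecreasing in $r$ and nonincreasing in $\varepsilon$. Then*

$$
\beta(r,t):=\int_0^r e^{\,1-t/T(r,s)}\,ds \tag{6}
$$

*belongs to $\mathcal{KL}$, and $0\le t\le T(r,\varepsilon)$ implies $\varepsilon\le\beta(r,t)$.*

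**Proof.** The integrand lies in $(0,e]$, is nondecreasing in $r$, and decreases strictly to $0$ in $t$. This gives the strict monotonicity of $\beta$ in each variable. Dominated convergence gives its continuity and its decay to $0$. If $t\le T(r,\varepsilon)$, the integrand is at least $1$ on $(0,\varepsilon]$. $\square$

## 5. Proof of Theorem 2.3

Condition (4) implies (3) with rate $\alpha/2$ and gain $\alpha^{-1}\circ2\chi$. Enlarging $\chi$ preserves both (3) and (5). We may therefore assume that (3) and (5) hold with the same $\chi$. Put

$$
\gamma:=\max\{\chi,\ \psi_2\circ2\chi\}\in\mathcal K_\infty .
$$

The map $f$ is bounded on bounded sets, since there $|f(\phi,w)|\le|f(0,w)|+L\|\phi\|$ for some $L$. Fix a continuous nondecreasing function $M$ such that

$$
\psi_1(\|\phi\|)\le r,\quad\chi(|w|)\le r\quad\Rightarrow\quad|f(\phi,w)|\le M(r). \tag{7}
$$

For instance, at each integer $k\ge0$ let $M(k)$ be the best bound for $r=k+1$, and interpolate linearly. For $0<\varepsilon\le r$, define

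$$
a:=\tfrac12\psi_2^{-1}(\varepsilon),\qquad b:=\psi_1^{-1}(r),\qquad A:=\frac{2\theta}{a},\qquad B:=\frac{1+AM(r)}{\min_{[a,b]}\alpha},
$$

$$
T(r,\varepsilon):=2\theta+Ab+Br .
$$

Applying (2) to constant histories gives $\psi_1\le\psi_2$, so $0<a<b$. The function $T$ is positive, continuous, nondecreasing in $r$ and nonincreasing in $\varepsilon$. Let $\beta$ be given by (6).

It suffices to treat $\|u\|<\infty$, since on a bounded time interval any input agrees with a bounded one. Fix a maximal solution $x$, and write $v(s):=V(x_s)$ and $\rho:=\chi(\|u\|)$. The function $v$ is continuous. Since $D^+v(s)=\dot V_{u(s+\cdot)}(x_s)$ and $\|u(s+\cdot)\|\le\|u\|$, the hypotheses give

$$
v(s)\ge\rho\ \Rightarrow\ D^+v(s)\le0,\qquad\quad |x(s)|\ge\rho\ \Rightarrow\ D^+v(s)\le-\alpha(|x(s)|). \tag{8}
$$

**Step 1: $\max\{v,\rho\}$ is nonincreasing.** This function is locally constant where $v<\rho$. Where $v\ge\rho$, its derivative $D^+$ is at most $\max\{D^+v,0\}=0$. So Lemma 4.1 applies. By (2), $x$ is then bounded, and hence exists for all $t\ge0$.

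**Step 2: if $v(t)>\gamma(\|u\|)$, then $t\le T(v(0),v(t))$.** Put $r:=v(0)$ and $\varepsilon:=v(t)$. The choice of $\gamma$ gives $\rho<\varepsilon$ and $\rho<a$. By Step 1, $v$ is nonincreasing on $[0,t]$, with values in $[\varepsilon,r]$. Thus (2) yields

$$
|x(s)|\le b\quad\text{and}\quad\|x_s\|\ge\psi_2^{-1}(\varepsilon)\qquad\forall s\in[0,t]. \tag{9}
$$

In particular, $\|x_s\|\le b$ for $s\in[\theta,t]$. As $\rho\le r$, (7) shows that $x$ is $M(r)$-Lipschitz on $[\theta,t]$.

We may assume $t\ge2\theta$, since $T\ge2\theta$. Let $s_0$ be the *smallest* maximizer on $[\theta,t]$ of the continuous function

$$
\Phi(s):=s+A|x(s)|+Bv(s).
$$

Suppose that $s_0\ge2\theta$. For every $s\in[s_0-\theta,s_0]$ we have $\Phi(s)\le\Phi(s_0)$ and $v(s)\ge v(s_0)$, so $A|x(s)|\le A|x(s_0)|+\theta$. Maximizing over $s$ gives

$$
|x(s_0)|\ \ge\ \|x_{s_0}\|-\theta/A. \tag{10}
$$

By (9), the right-hand side is at least $2a-a/2>a$. By continuity, there is $\sigma\in[\theta,s_0)$ such that $\rho<a<|x|\le b$ on $[\sigma,s_0]$. On $[\sigma,s_0)$, (8) now gives

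$$
D^+\Phi\ \le\ 1+AM(r)-B\min_{[a,b]}\alpha\ =\ 0.
$$

Lemma 4.1 yields $\Phi(\sigma)\ge\Phi(s_0)$, contradicting the minimality of $s_0$. Hence $s_0<2\theta$, and

$$
t\le\Phi(t)\le\Phi(s_0)\le2\theta+Ab+Br=T(r,\varepsilon).
$$

**Step 3: the estimates.** Step 2 and Lemma 4.2 show that

$$
V(x_t)\le\max\{\beta(V(x_0),t),\ \gamma(\|u\|)\}\qquad\forall t\ge0, \tag{11}
$$

which proves $V$-ISS.

For ISS, let $s\in[t-\theta,t]$. If $s<0$, then $t<\theta$ and $|x(s)|\le e^{\theta-t}\|x_0\|$. If $s\ge0$, apply (2) and (11) at time $s$. Together these give

$$
\|x_t\|\le e^{\theta-t}\|x_0\|+\psi_1^{-1}\Big(\beta\big(\psi_2(\|x_0\|),\max\{t-\theta,0\}\big)\Big)+\psi_1^{-1}\big(\gamma(\|u\|)\big).
$$

The first two terms add up to a $\mathcal{KL}$ function of $(\|x_0\|,t)$, and $\psi_1^{-1}\circ\gamma\in\mathcal K_\infty$. $\square$

## 6. Extensions of Krasovskii's criterion

### 6.1. Dissipation near the maximum of the history

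By (10), strict dissipation was used only where the current value is comparable to the whole history. It can therefore be dropped elsewhere. For input-free systems, combining functionals with Razumikhin-type restrictions is an old idea; see, e.g., [8].

**Proposition 6.1.** *Let Assumption 1 hold and let $V$ be a UGS LKF for (1). Suppose there are $q\in(0,1)$, $\alpha\in\mathcal P$ and $\chi\in\mathcal K_\infty$ such that, for all $\phi\in\mathcal X^n$ and $u\in\mathcal U^m$,*

$$
|\phi(0)|\ge\max\{q\|\phi\|,\chi(\|u\|)\}\quad\Rightarrow\quad\dot V_u(\phi)\le-\alpha(|\phi(0)|). \tag{12}
$$

*Then (1) is $V$-ISS and ISS.*

**Proof.** Follow Section 5 with

$$
\gamma:=\max\{\chi,\psi_2\circ(\chi/q)\},\qquad a:=q\,\psi_2^{-1}(\varepsilon),\qquad A:=\frac{2\theta}{(1-q)\psi_2^{-1}(\varepsilon)},
$$

keeping the formulas for $b$, $B$ and $T$. We still have $\rho<a<b$ in Step 2, and the argument up to (10) does not use strict dissipation. From (9) and (10),

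$$
|x(s_0)|\ge\|x_{s_0}\|-\tfrac{1-q}{2}\psi_2^{-1}(\varepsilon)>q\|x_{s_0}\|.
$$

By continuity and (9), $|x(s)|>q\|x_s\|\ge a>\rho$ on some interval $[\sigma,s_0]$ with $\theta\le\sigma<s_0$. There (12) gives $D^+v\le-\alpha(|x|)$, and the rest is unchanged. $\square$

As a condition on $V$, (12) is strictly weaker than (3). Take $n=1$, $f(\phi,w)=-\phi(0)\max\{2|\phi(0)|-\|\phi\|,0\}$ and $V(\phi)=\phi(0)^2$. Then (5) holds, and (12) holds with $q=2/3$ and $\alpha(s)=s^3$. Condition (3) fails, because $\dot V_u(\phi)=0$ whenever $\|\phi\|\ge2|\phi(0)|$.

### 6.2. The case of zero gain

The same proof recovers [12, Corollary 6.4].

**Corollary 6.2.** *Let Assumption 1 hold. Suppose that an LKF candidate $V$ satisfies $\dot V_u(\phi)\le-\alpha(|\phi(0)|)$ for some $\alpha\in\mathcal P$ and all $\phi$ and $u$. Then every solution satisfies $V(x_t)\le V(x_0)$ for all $t\ge0$. Moreover, for each $R>0$ there is $\beta_R\in\mathcal{KL}$ such that*

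$$
\|u\|\le R\quad\Rightarrow\quad V(x_t)\le\beta_R(V(x_0),t)\qquad\forall t\ge0.
$$

**Proof.** Here (8) holds with $\rho=0$, so Step 1 gives the first claim. For the second, take $\gamma=0$ and replace the condition $\chi(|w|)\le r$ in (7) by $|w|\le R$. Step 2 and Lemma 4.2 then give (11), with $\beta$ depending on $R$ through $M$. $\square$

## 7. Conclusion and perspectives

The theorem of [12] follows from the monotonicity of $\max\{V(x_t),\chi(\|u\|)\}$ and a maximum principle for one scalar function. The proof gives the explicit estimate (11), although no optimality is claimed for its decay rate.

The UGS condition serves to bound the solution and to compare values of $V$ at different times. It would be interesting to know how much increase of $V$ this comparison can tolerate.

## References

[1] T. A. Burton. Stability theory for functional differential equations. *Trans. Amer. Math. Soc.*, 255:263–275, 1979.

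[2] A. Chaillet, I. Karafyllis, P. Pepe, and Y. Wang. The ISS framework for time-delay systems: a survey. *Math. Control Signals Systems*, 35(2):237–306, 2023.

[3] A. Chaillet, I. Karafyllis, P. Pepe, and Y. Wang. Growth conditions for global exponential stability and exp-ISS of time-delay systems under point-wise dissipation. *Systems Control Lett.*, 178:105570, 2023.

[4] A. Chaillet, P. Pepe, P. Mason, and Y. Chitour. Is a point-wise dissipation rate enough to show ISS for time-delay systems? *IFAC-PapersOnLine*, 50(1):14356–14361, 2017.

[5] J. K. Hale and S. M. Verduyn Lunel. *Introduction to Functional Differential Equations*. Springer, 1993.

[6] H. G. Kankanamalage, Y. Lin, and Y. Wang. On Lyapunov–Krasovskii characterizations of input-to-output stability. *IFAC-PapersOnLine*, 50(1):14362–14367, 2017.

[7] I. Karafyllis and A. Chaillet. Lyapunov conditions for uniform asymptotic output stability and a relaxation of Barbălat's lemma. *Automatica*, 132:109792, 2021.

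[8] J. Kato. Liapunov's second method in functional differential equations. *Tôhoku Math. J.*, 32:487–497, 1980.

[9] N. N. Krasovskii. *Stability of Motion*. Stanford University Press, 1963.

[10] Y. Lin, E. D. Sontag, and Y. Wang. A smooth converse Lyapunov theorem for robust stability. *SIAM J. Control Optim.*, 34(1):124–160, 1996.

[11] E. Loko, A. Chaillet, Y. Wang, I. Karafyllis, and P. Pepe. Growth conditions to ensure input-to-state stability of time-delay systems under point-wise dissipation. In *Proc. 63rd IEEE Conference on Decision and Control*, pages 7902–7907, 2024.

[12] A. Mironchenko, F. Wirth, A. Chaillet, and L. Brivadis. A superposition approach for the ISS Lyapunov–Krasovskii theorem with pointwise dissipation. arXiv:2603.15346, 2026 (revised version). Conference version in *Proc. 63rd IEEE Conference on Decision and Control*, pages 7896–7901, 2024.

[13] A. D. Myshkis. Razumikhin's method in the qualitative theory of processes with delay. *J. Appl. Math. Stochastic Anal.*, 8(3):233–247, 1995.

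[14] J. W. Hagood and B. S. Thomson. Recovering a function from a Dini derivative. *Amer. Math. Monthly*, 113(1):34–46, 2006.

[15] E. D. Sontag. Smooth stabilization implies coprime factorization. *IEEE Trans. Automat. Control*, 34(4):435–443, 1989.

[16] V. De Iuliis and P. Pepe. A candidate counterexample to a conjecture on ISS for time-delay systems. arXiv:2609.22491, 2026.
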